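# Completely Mixed Pareto-Nash Equilibria in Gaussian Multi-objective Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ismaili proposed to call a mixed-strategy profile of a multi-objective game an equilibrium when every action in use is a Pareto-efficient response. We ask how many objectives a large random game needs before such an equilibrium can use *all* actions. Payoffs are independent standard Gaussians, the number of agents is fixed, and the number $\alpha$ of actions per agent grows. Firstly, we show that an absolute constant number of objectives suffices with probability tending to one. Secondly, for two agents and at most four objectives, the probability is exponentially small. Thirdly, for two agents under Shapley's classical definition, the number of objectives needed is $\Theta(\alpha)$. Finally, if one of two agents has $\lambda$ times as many actions as the other, for a fixed $\lambda>1$, the number needed under Ismaili's definition is $\Theta(\log\alpha/\log\log\alpha)$.

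## 1 Introduction

An agent with scalar payoffs mixes several actions only if she is indifferent between them. This is a demanding condition: a Gaussian $\alpha\times\alpha$ bimatrix game has a completely mixed Nash equilibrium with probability $4^{1-\alpha}$. An agent with vectorial payoffs has a second reason to mix, since she may be unable to compare her actions.

Ismaili [10] built a solution concept on this second reason. Shapley's definition [16] requires the mixture to be efficient among all mixtures. The revised definition only requires each action in the support to be efficient among the pure actions. The same paper counts pure equilibria in random games, but does not study the revised concept in random games.

This paper addresses two questions. (1) How many objectives does a typical game need before every action can be played in one equilibrium? (2) How much does the answer depend on the revision?

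A natural guess is that the number $d$ of objectives must grow with $\alpha$. Against any profile fixed in advance, the payoffs of an agent's actions are $\alpha$ independent points of $\mathbb R^d$. For fixed $d$, on average only $O(\log^{d-1}\alpha)$ of them are efficient [5], and they all become efficient only around $d=2\log_2\alpha$ [9]. The guess is wrong. With a large enough constant number of objectives, a small perturbation of the uniform profile makes every action of every agent efficient.

*Related literature on random games and random Pareto sets.* Pure equilibria of random games with vectorial payoffs are counted by Stanford [17] and Ismaili [10]. For scalar Gaussian payoffs, McLennan [13] computes the expected number of equilibria on each support. For fixed $d\ge2$, Elvey Price and Park [7] show that $\alpha$ independent uniform points of $[0,1]^d$ are all efficient with probability $\exp(-\frac{\alpha}{d-1}\log\alpha+\beta_d\alpha+o(\alpha))$, for a constant $\beta_d$. In [5,7,9] the points are drawn once, whereas here the adversaries' strategies move all of them together. We know of no earlier result on completely mixed equilibria of large random multi-objective games.

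*Works related to the proofs.* Our problem resembles a perceptron, or a random system of equations on a sphere, for which second moment arguments were developed by Subag [18] and by Montanari and Subag [14]. Weighting solutions so as to cancel the linear term of the second moment is an idea of Achlioptas and Peres [2]; see [15] for the second moment method on a spherical perceptron. We also exploit the instability of the location of a Gaussian maximum, an instance of noise sensitivity or chaos [4,6]. A second moment bound is usually turned into a high-probability statement by small subgraph conditioning [1] or by concentration of a margin [3]. We use a short analyticity argument instead.

In Section 3, we show that a constant number of objectives suffices. In Section 4, we show that four objectives do not suffice for two agents. In Section 5, we determine the order of the number of objectives needed by two agents under Shapley's definition, and with unbalanced action-sets. The proofs follow the references.

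## 2 Preliminaries

A *multi-objective game* has agents $i\in\{1,\dots,n\}$, finite action-sets $A^i$, and payoff functions $u^i:A^1\times\dots\times A^n\to\mathbb R^d$. Payoffs are extended to mixed-strategy profiles $p=(p^1,\dots,p^n)$ by expectation. We write $y\succsim y'$ if $y_k\ge y'_k$ for every objective $k$, and $y\succ y'$ if moreover $y\ne y'$. The set $\mathrm{EFF}[Y]$ consists of the vectors of $Y$ that no vector of $Y$ dominates for $\succ$. We call $Y$ an *antichain* if $\mathrm{EFF}[Y]=Y$.

**Definition 1.** A profile $p$ is a *Shapley equilibrium* [16] if, for every agent $i$,
$$u^i(p)\in \mathrm{EFF}\big[\{u^i(q^i,p^{-i})\mid q^i\in\Delta(A^i)\}\big].$$
It is a *revised equilibrium* [10, Def. 5] if, for every agent $i$ and every action $a$ with $p^i(a)>0$,
$$u^i(a,p^{-i})\in \mathrm{EFF}\big[u^i(A^i,p^{-i})\big].$$
It is *completely mixed* if every $p^i(a)$ is positive.

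Hence a completely mixed profile is a revised equilibrium exactly when every set $u^i(A^i,p^{-i})$ is an antichain. For instance, an agent whose actions yield $(0,5)$, $(1,1)$ and $(5,0)$ may use all three in a revised equilibrium, but not in a Shapley equilibrium.

**Definition 2.** In a *Gaussian game*, all the scalar payoffs $u^i_k(a^1,\dots,a^n)$ are independent standard Gaussians. Unless stated otherwise, every agent has $\alpha$ actions. An event holds *with high probability* (whp) if its probability tends to one as $\alpha\to\infty$.

With two agents, action $a$ of agent 1 yields $G_aq$ against strategy $q$, where the $G_a$ are independent standard Gaussian matrices with $d$ rows. A completely mixed revised equilibrium exists if and only if some $q>0$ makes $\{G_aq\}_a$ an antichain, and the same holds for agent 2. These two events are independent, and the scale of $q$ is irrelevant. For $d=1$, the equalizing vectors form a line, whose coordinates have uniformly random signs. This gives the probability $4^{1-\alpha}$ mentioned above.

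Throughout, $\|\cdot\|$ is the Euclidean norm and $\xi$ denotes a standard Gaussian vector unless another law is specified. The set $S^k_+$ consists of the nonnegative unit vectors of $\mathbb R^k$. The Gaussian width of a compact set $T$ is $\mathrm{gw}(T)=\mathbb E\max_{t\in T}\langle\xi,t\rangle$. One has $(1-o(1))\sqrt{k/2}\le\mathrm{gw}(S^k_+)\le\sqrt{k/2}$. We use three classical facts.

**(G1)** If $\phi$ is $L$-Lipschitz, then $\mathbb P(\phi(\xi)\ge\mathbb E\phi(\xi)+t)\le e^{-t^2/2L^2}$. A standard Gaussian $k\times k'$ matrix has operator norm at most $\sqrt k+\sqrt{k'}+t$, except with probability $e^{-t^2/2}$.

**(G2)** (Chevet and Gordon, see [8].) For compact sets $T,T'$ of unit vectors and a standard Gaussian matrix $\Gamma$,
$$\mathbb E\max_{t\in T}\max_{t'\in T'}\langle t',\Gamma t\rangle\le \mathrm{gw}(T')+\mathrm{gw}(T),\qquad \mathbb E\min_{t\in T}\max_{t'\in T'}\langle t',\Gamma t\rangle\ge \mathrm{gw}(T')-\mathrm{gw}(T).$$

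**(G3)** Let $f^{(j)}$ be the component of degree $j$ in the Hermite expansion of a square-integrable function $f$. If $\xi,\xi'$ are jointly Gaussian and standard, with $\mathbb E\,\xi\xi'^\top=\rho I$, then
$$\Lambda_f(\rho):=\mathbb E[f(\xi)f(\xi')]=\sum_{j\ge0}\|f^{(j)}\|_2^2\,\rho^j .$$

We call $f\ge 0$ a *centered density* if $\mathbb Ef(\xi)=1$ and $\mathbb E[\xi f(\xi)]=0$. The series then has constant term $1$ and no linear term, so
$$\Lambda_f(\rho)\le 1+(\rho/\rho_0)^2\,(\Lambda_f(\rho_0)-1)\qquad(0\le\rho\le\rho_0\le1).\tag{1}$$

## 3 A constant number of objectives suffices

**Theorem 1.** *For every $\gamma\in(0,1)$ there is an integer $d_0(\gamma)$ with the following property. For every fixed $n\ge2$ and every $d\ge d_0(\gamma)$, whp the Gaussian game with $n$ agents, $d$ objectives and $\alpha$ actions per agent has a revised equilibrium $p$ such that*
$$\frac{1-\gamma}{\alpha}\le p^i(a)\le\frac{1+\gamma}{\alpha}\qquad\text{for every agent } i \text{ and action } a.$$
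*In particular, $d_0(1/2)$ objectives suffice for a completely mixed revised equilibrium.*

An antichain lies on a hypersurface. We therefore have to meet about $\alpha$ equations per agent with about $\alpha$ unknowns per agent, and the unknowns must be positive. For two agents and a fixed hyperplane, this is the scalar problem again. The proof uses a surface with many small facets, and rests on two lemmas.

### 3.1 Placing one payoff vector on a surface

Split $d=2K$ objectives into two halves, and put
$$v_1(y)=\max_{k\le K}y_k,\qquad v_2(y)=\max_{k>K}(-y_k).$$
Our surface is $\{v_1=v_2\}$: the largest gain in the first half equals the largest loss in the second. Near the uniform profile, the rescaled payoff of an action has the form $m+\xi$. The vector $m$ comes from the uniform profile and cannot be changed, while $\xi$ comes from the perturbation.

**Lemma 1.** *Let $s>0$ and $\varepsilon\in(0,1)$. There are an integer $K$, a number $\tau\ge1$ and a measurable function $\chi:\mathbb R^{2K}\to[0,\infty)$ with $\mathbb E\chi(s\xi)\le\varepsilon$, such that the following holds. For every $m\in\mathbb R^{2K}$ and $\delta\in(0,1/\tau]$, there is a bounded centered density $f$ such that:*

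*(a) $f(z)>0$ implies $|v_1(m+z)-v_2(m+z)|\le\delta$;*

*(b) if $z$ has density $f$ with respect to the standard Gaussian measure, then $v_1(m+z)$ has Lebesgue density at most $\tau$;*

*(c) for every $\rho\in[0,1]$,*
$$\Lambda_f(\rho)\le e^{\chi(m)\rho^2}\max\Big\{1,\ \frac{\varepsilon}{\max(\sqrt{1-\rho^2},\,\delta)}\Big\}.$$

A singularity of order $(1-\rho^2)^{-1/2}$ is expected for a density concentrated on a surface. What matters is that its coefficient $\varepsilon$ can be made arbitrarily small. This compensates for the exponential cost of positivity.

### 3.2 From positive probability to high probability

Lemma 1 leads to a weighted count of equilibria with bounded second moment, and hence to existence with probability bounded away from zero. The following zero-one law raises this probability to one.

**Lemma 2.** *Let $Z_1,Z_2,\dots$ be square-integrable functions of standard Gaussian vectors of arbitrary dimensions, with $\mathbb EZ_\alpha=1$. Suppose that for some $C$ and every integer $D\ge0$,*
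$$\limsup_{\alpha\to\infty}\sum_{j>D}\|Z_\alpha^{(j)}\|_2^2\le C\,2^{-D}.$$
*Then $\mathbb P(|Z_\alpha|\le\varepsilon_\alpha)\to0$ for every sequence $\varepsilon_\alpha\to0$.*

## 4 Four objectives do not suffice for two agents

**Theorem 2.** *Consider the Gaussian game with two agents and $\alpha$ actions per agent. For $d\le3$, it has a completely mixed revised equilibrium with probability at most $(d/4)^{\alpha}e^{o(\alpha)}$. For $d=4$, this probability is at most $e^{-c\alpha}$, for some $c>0$ and all large $\alpha$.*

For $d=1$ the rate is exact. The difficulty for $d\ge2$ is that the surface carrying the antichain may depend on the game. We first treat one surface, and then use compactness.

**Definition 3.** A Lipschitz function $g:\mathbb R^d\to\mathbb R$ is *admissible* if two conditions hold. Firstly, $\nabla g\in\operatorname{conv}W$ almost everywhere, for a finite set $W$ of unit vectors. Secondly, for some $\omega>0$, one has $g(y+t\mathbf 1/\sqrt d)=g(y)+\omega t$ for all $y$ and $t$. Writing $y^\circ$ for the projection of $y$ on $\mathbf 1^\perp$, we put
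$$c(g)=\omega^{-1}\,\mathbb E\exp\big(-g(\xi^\circ)^2/2\omega^2\big).$$

The number $c(g)$ is $\sqrt{2\pi}$ times the density of $g(\xi)$ at zero. It plays the role of the area of the surface $\{g=0\}$, and equals $1$ for an admissible linear form of unit norm.

**Lemma 3.** *Let $G_1,\dots,G_\alpha$ be independent standard Gaussian $d\times\alpha$ matrices. For every admissible $g$ and every $\varepsilon>0$, there are $\delta,R>0$ such that, for large $\alpha$,*
$$\mathbb P\big(\exists q\in S^\alpha_+:\ |g(G_aq)|\le\delta\text{ for every } a\text{ with }\|G_aq\|\le R\big)\le\big(c(g)/2+\varepsilon\big)^\alpha+4^{-\alpha}.$$

## 5 Dependence on the definition and on the action-sets

### 5.1 Shapley equilibria

**Theorem 3.** *Consider the Gaussian game with two agents and $\alpha$ actions per agent. If $d\le\alpha/6$, then whp it has no completely mixed Shapley equilibrium. If $d\ge3\alpha$, then whp the uniform profile is a Shapley equilibrium.*

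The revision of [10] thus lowers the number of objectives needed from linear to constant.

### 5.2 Unbalanced action-sets

**Theorem 4.** *Fix $\lambda>1$, and consider the two-agent Gaussian game with $\lceil\lambda\alpha\rceil$ and $\alpha$ actions. There is $c_\lambda>0$ such that, if $d\le c_\lambda\log\alpha/\log\log\alpha$, then whp it has no completely mixed revised equilibrium. If $d\ge5\log\alpha/\log\log\alpha$, then whp it has one.*

Theorem 1 therefore tolerates no constant-factor excess of equations over unknowns. For two agents, the numbers of objectives needed whp are as follows.

| Completely mixed equilibrium sought | Objectives needed |
|---|---|
| Shapley, $\alpha\times\alpha$ game | $\Theta(\alpha)$ |
| Revised, profile fixed in advance [9] | $(2+o(1))\log_2\alpha$ |
| Revised, $\lceil\lambda\alpha\rceil\times\alpha$ game, fixed $\lambda>1$ | $\Theta(\log\alpha/\log\log\alpha)$ |
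| Revised, $\alpha\times\alpha$ game | a constant, at least $5$ |

## 6 Conclusion: discussion and prospects

There is a least number $d^*$ of objectives with which a square two-agent Gaussian game has, whp, a revised equilibrium that excludes no action. We proved $5\le d^*<\infty$. We did not determine $d^*$, and the upper bound that our proof would give is very large.

The proof of Theorem 1 is not constructive. It would be interesting to know whether such equilibria can be found in polynomial time with a constant number of objectives. Our arguments also rely on rotational invariance, so other payoff distributions remain open.

## 7 Proof of Lemma 1

After changing the signs of the last $K$ coordinates, we may assume that $v_j$ is the maximum over half $j$, for $j=1,2$. By continuity, we may assume $\rho<1$. Write $\theta=\sqrt{1-\rho^2}$ and $\tilde\theta=\max(\theta,\delta)$, and let $Q$ be the upper tail function of the standard Gaussian.

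*Parameters.* Fix $\eta>0$ with $4(e^{22\eta}-1)\le\varepsilon/2$, and fix $c\in(0,1)$ with $(1-c)^2(1+s^2)>s^2$. Let $K$ be large in terms of $s$ and $\varepsilon$, and define $\tau$ by
$$K\,Q\big(\tau/\sqrt{1+s^2}\big)=\eta .$$
As $K\to\infty$, one has $\log K\sim\tau^2/(2+2s^2)$.

Put $\pi_k=Q(\tau-m_k)$. Call $m$ *typical* if $\|m\|_\infty\le(1-c)\tau$ and, in each half, $\sum_k\pi_k\in[\eta/2,2\eta]$.

Let $m=s\xi$. The first condition fails with probability at most $4KQ((1-c)\tau/s)=e^{-\Omega(\tau^2)}$. In each half, $\sum_k\pi_k$ has mean $\eta$ and variance at most
$$K\,\mathbb E\pi_1^2\le\eta\, Q(c\tau)+KQ((1-c)\tau/s)=e^{-\Omega(\tau^2)}.$$
By Chebyshev's inequality,
$$\mathbb P(s\xi\text{ is atypical})=e^{-\Omega(\tau^2)}.\tag{2}$$

*Construction.* If $m$ is typical, let $t=\tau$, and let the weights $w_k$ be proportional to $\pi_k$, with sum one in each half. Otherwise, let $t=\tau+\|m\|_\infty$ and $w_k=1/K$. In both cases $t_k:=t-m_k$ is positive.

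Draw the following independently: $V_1$ uniform in $[t,t+1/\tau]$, the difference $V_2-V_1$ uniform in $[0,\delta]$, and one index $J_j$ in each half $j$ according to the weights $w_k$. For $k$ in half $j$, define
$$\mu_k=-\frac{w_k}{1-w_k}\,(\mathbb EV_j-m_k)\le0,\qquad z_k=\begin{cases}V_j-m_k&\text{if }k=J_j,\\ \mu_k+\zeta_k&\text{otherwise.}\end{cases}$$
Here the $\zeta_k$ are independent standard Gaussians conditioned on $|\zeta_k|\le t_k$.

The vector $z$ has mean zero and a bounded, compactly supported Lebesgue density. Let $f$ be its density with respect to the Gaussian measure, set to zero off the support. Unselected coordinates satisfy $m_k+z_k\le t$, so $v_j(m+z)=V_j$. This proves (a) and (b).

*A general bound.* If $z'$ is an independent copy of $z$, then $\Lambda_f(\rho)=\mathbb E\prod_kM_\rho(z_k,z'_k)$, where
$$M_\rho(x,x')=\frac1\theta\exp\Big(-\frac{\rho^2(x-x')^2}{2\theta^2}+\frac{\rho\,xx'}{1+\rho}\Big)$$
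is the Mehler kernel. The law of $\mu_k+\zeta_k$ is at most $(1-2Q(t_k))^{-1}$ times the law $N(\mu_k,1)$. For independent $X,X'\sim N(\mu,1)$ with $\mu\le0$, and for $x\ge0$,
$$\mathbb EM_\rho(x,X')=e^{\rho\mu x-\rho^2\mu^2/2}\le1,\qquad \mathbb EM_\rho(X,X')=e^{\rho\mu^2}.$$
We integrate out the unselected coordinates and then the indices, and obtain
$$\Lambda_f(\rho)\le B\cdot\mathbb E\prod_{j=1,2}\Big(1+\sum_{k\in\text{half }j}w_k^2\,M_\rho(V_j-m_k,V'_j-m_k)\Big),$$
where $B=e^{\rho\sum_k\mu_k^2}\prod_k(1-2Q(t_k))^{-2}$. The inner sum is at most $hE_j/\theta$, where
$$h=\max_{j}\sum_{k\in\text{half }j}w_k^2\exp\Big(\frac{\rho\,(t_k+2/\tau)^2}{1+\rho}\Big),\qquad E_j=\exp\Big(-\frac{\rho^2(V_j-V'_j)^2}{2\theta^2}\Big)\le1.$$

Suppose $\rho\ge1/2$. Then $\int e^{-\rho^2x^2/2\theta^2}dx\le6\theta$. Each $V_j$ has density at most $\tau$, and $V_2$ has density at most $1/\delta$ given $V_1$. Hence
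$$\mathbb EE_j\le6\tau\theta,\qquad \mathbb E[E_1E_2]\le6\tau\theta\min(1,6\theta/\delta)\le36\tau\theta^2/\tilde\theta .$$
Altogether,
$$\Lambda_f(\rho)\le B\,(1+h/\theta)^2\quad\text{for all }\rho\in[0,1),\tag{3}$$
$$\Lambda_f(\rho)\le B\,(1+12h\tau+36h^2\tau/\tilde\theta)\quad\text{for }\rho\ge1/2.\tag{4}$$

*Typical $m$.* Here $t_k\in[c\tau,2\tau]$ and $w_k\le2Q(t_k)/\eta$. For large $K$ we have $|\mu_k|\le6\tau w_k$, so $\sum_k\mu_k^2\le72\tau^2\max_kw_k\le\eta$. Since $(1-2x)^{-2}\le e^{5x}$ for small $x\ge 0$, and $\sum_k\pi_k\le4\eta$, we get $B\le e^{21\eta}$. Moreover $(t_k+2/\tau)^2\le t_k^2+10$ and $Q(t_k)e^{t_k^2/2}\le1/(2c\tau)$. Thus
$$h\le C_1/\tau,\qquad C_1=e^5/(\eta c).$$
Fix $\theta_0\in(0,1/2)$ with $e^{21\eta}(1+12C_1)\theta_0\le\varepsilon/2$. It does not depend on $K$, so we may assume $\delta\le1/\tau\le\theta_0$.

If $\theta\le\theta_0$, then (4) gives $\Lambda_f(\rho)\le\varepsilon/\tilde\theta$ for large $K$.

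If $\theta>\theta_0$, then (3) gives $\Lambda_f(\rho)\le e^{22\eta}$ for large $K$. For $\rho\ge1/2$, this is at most $e^{\varepsilon\rho^2/2}$. For $\rho\le1/2$, Equation (1) with $\rho_0=1/2$ gives $\Lambda_f(\rho)\le1+\varepsilon\rho^2/2$.

Hence (c) holds with $\chi(m)=\varepsilon/2$.

*Atypical $m$.* Here $t_k\in[\tau,2t]$, $Q(t_k)\le\eta/K$ and $|\mu_k|\le3t/(K-1)$. For large $K$, it follows that $B\le2e^{\rho t^2}$ and $h\le e^{9\rho t^2}$. By (3) and (4),
$$\Lambda_f(\rho)\le18e^{19\rho t^2}\quad(\rho\le1/2),\qquad\Lambda_f(\rho)\le98\tau e^{19t^2}/\tilde\theta\quad(\rho\ge1/2).$$
Since $t\ge\tau$ is large, both bounds are at most $e^{20t^2}\max(1,\varepsilon/\tilde\theta)$. This proves (c) with $\chi(m)=20t^6$ when $\rho\ge t^{-2}$. When $\rho\le t^{-2}$, Equation (1) with $\rho_0=t^{-2}$ gives
$$\Lambda_f(\rho)\le1+18e^{19}t^4\rho^2\le e^{20t^6\rho^2}.$$

Finally, $\mathbb E(\tau+\|s\xi\|_\infty)^{12}=O(\tau^{12})$. By (2) and the Cauchy–Schwarz inequality, for large $K$,
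$$\mathbb E\chi(s\xi)\le\varepsilon/2+O(\tau^6)e^{-\Omega(\tau^2)}\le\varepsilon .\qquad\square$$

## 8 Proof of Lemma 2

Let $\xi,\xi'$ be independent, and put $X_\alpha(t)=Z_\alpha(\xi\cos t+\xi'\sin t)$. This process on the circle is stationary, and $X_\alpha(0)$ and $X_\alpha(\pi/2)$ are independent. Let $c_{\alpha,k}$, for $k\in\mathbb Z$, be its Fourier coefficients.

A polynomial of degree at most $D$, evaluated at $\xi\cos t+\xi'\sin t$, is a trigonometric polynomial of degree at most $D$. Partial Fourier sums are best approximations in $L^2$ of the circle. Using Parseval's identity and stationarity, we get for every $t$
$$\mathbb E\Big|X_\alpha(t)-\sum_{|k|\le D}c_{\alpha,k}e^{\mathrm ikt}\Big|^2=\mathbb E\sum_{|k|>D}|c_{\alpha,k}|^2\le\sum_{j>D}\|Z_\alpha^{(j)}\|_2^2.\tag{5}$$

The variables $X_\alpha(0)$, $X_\alpha(\pi/2)$ and $c_{\alpha,k}$ are bounded in $L^2$. Hence every subsequence has a further subsequence along which they converge jointly in law, to some $(Y_0,Y_1,(c_k)_k)$. The variables $Y_0$ and $Y_1$ are independent, and $\mathbb EY_0=1$ by uniform integrability.

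By (5) and Fatou's lemma, $\mathbb E\sum_{|k|>D}|c_k|^2\le C2^{-D}$. So the $c_k$ almost surely decay geometrically, and $Y(t)=\sum_kc_ke^{\mathrm ikt}$ is almost surely analytic. It is stationary, because the law of $(c_ke^{\mathrm ikt})_k$ does not depend on $t$. Applying Fatou's lemma to the left side of (5), and letting $D\to\infty$, gives $Y_0=Y(0)$ and $Y_1=Y(\pi/2)$ almost surely.

Let $P=\mathbb P(Y(0)=0)$. By stationarity, $P$ is the expected fraction of the circle on which $Y$ vanishes. An analytic function on the circle has finitely many zeros or vanishes identically. Therefore
$$P=\mathbb P(Y\equiv0)\le\mathbb P(Y_0=Y_1=0)=P^2 .$$
Since $\mathbb EY_0=1$ excludes $P=1$, we get $P=0$. Thus no subsequential limit law of $Z_\alpha$ has an atom at zero, and the portmanteau theorem concludes. $\square$

## 9 Proof of Theorem 1

*Perturbations.* Let $e=\mathbf 1/\sqrt\alpha\in\mathbb R^\alpha$. Let $\nu$ be the uniform probability measure on
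$$\mathcal X=\{x\in e^\perp:\ \|x\|=1,\ \|x\|_\infty\le2/\sqrt\alpha\}.$$
For independent $x,x'\sim\nu$, we need two properties of the overlap $r=\langle x,x'\rangle$. For an absolute constant $C_0$ and large $\alpha$,
$$r\text{ has density at most }C_0^\alpha(1-r^2)^{(\alpha-4)/2},\qquad\mathbb P(|r|\ge t)\le2e^{-\alpha t^2/512}.\tag{6}$$

For the first property, take a vector with $\lceil\alpha/2\rceil$ coordinates in $[1,1.1]$ and the others in $[-1.1,-1]$. Its projection on $e^\perp$ has all coordinates of absolute value in $[0.9,1.2]$, so the direction of this projection lies in $\mathcal X$. A Gaussian vector is of this kind with probability $e^{-O(\alpha)}$. Hence $\mathcal X$ occupies a fraction $e^{-O(\alpha)}$ of the unit sphere of $e^\perp$. On that sphere, a coordinate has density $O(\sqrt\alpha)(1-r^2)^{(\alpha-4)/2}$.

For the second property, note that $\nu$ is invariant under permutations of coordinates. Under a uniform permutation of $x'$, the overlap has mean zero, and a transposition changes it by at most $16/\alpha$. Revealing the permutation one value at a time gives a martingale with $\alpha$ increments bounded by $16/\alpha$. Azuma's inequality then gives the bound, as in [11,12].

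Fix an absolute constant $\varepsilon\in(0,2^{-15}]$ with $C_0e^{2\varepsilon}\varepsilon\le1/2$. Integrating the tail bound gives
$$\mathbb E\,e^{8\varepsilon\alpha r^2}\le3.\tag{7}$$
Let $s=2/\gamma$, take $K,\tau,\chi$ from Lemma 1, and put $d_0=2K$ and $\delta=\alpha^{-3}$. We will make each agent's payoff vectors pairwise incomparable for $\succsim$ on the first $d_0$ objectives. Further objectives preserve incomparability, so we assume $d=d_0$.

*Payoffs.* Define $\kappa\in(0,1/s]$ by $(1+\kappa^2)^{n-1}=1+s^{-2}$. To $x=(x^1,\dots,x^n)\in\mathcal X^n$, associate the profile $p^i=(e+\kappa x^i)/\sqrt\alpha$. Its probabilities lie between $(1-\gamma)/\alpha$ and $(1+\gamma)/\alpha$. Write
$$s\bigotimes_{j\ne i}(e+\kappa x^j)=s\,e^{\otimes(n-1)}+X^i(x).$$
Then $X^i(x)$ is a unit vector orthogonal to $e^{\otimes(n-1)}$.

Let $G^{i,a}$ be the $d\times\alpha^{n-1}$ matrix of payoffs of action $a$ of agent $i$. Up to a common positive factor, $u^i(a,p^{-i})$ equals
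$$y^{i,a}(x)=m^{i,a}+G^{i,a}X^i(x),\qquad m^{i,a}=s\,G^{i,a}e^{\otimes(n-1)}.$$
The $m^{i,a}$ are independent copies of $s\xi$. They are independent of the restrictions of the matrices $G^{i,a}$ to the orthogonal complement of $e^{\otimes(n-1)}$. By the law of large numbers, whp
$$\sum_a\chi(m^{i,a})\le2\varepsilon\alpha\quad\text{for every }i.\tag{8}$$

It suffices to show that, for any deterministic values of the $m^{i,a}$ satisfying (8), chosen for each $\alpha$, the conditional probability of success tends to one. Fix such values. Let $f_{i,a}$ be the densities given by Lemma 1, and define
$$Z=\int\prod_{i,a}f_{i,a}\big(G^{i,a}X^i(x)\big)\,d\nu^{\otimes n}(x).$$
This is a bounded function of the remaining Gaussian variables, and $\mathbb EZ=1$.

*Correlations.* For independent $x,x'\sim\nu^{\otimes n}$, the overlaps $r_j=\langle x^j,x'^j\rangle$ are independent, and
$$\rho_i:=\langle X^i(x),X^i(x')\rangle=s^2\Big(\prod_{j\ne i}(1+\kappa^2r_j)-1\Big).$$
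Let $\bar r_i$ be the average of the $|r_j|$ over $j\ne i$. Expanding the product and using the inequality of arithmetic and geometric means,
$$|\rho_i|\le s^2\big((1+\kappa^2\bar r_i)^{n-1}-1\big)\le\bar r_i .$$
The last step holds because the middle expression is convex in $\bar r_i$, equals $0$ at $0$, and equals $1$ at $1$. Therefore every convex nondecreasing function $\Psi$ satisfies
$$\sum_i\Psi(|\rho_i|)\le\sum_j\Psi(|r_j|).\tag{9}$$

*Hermite tails.* By (G3),
$$\sum_j\|Z^{(j)}\|_2^2\,t^j=\mathbb E_{x,x'}\prod_{i,a}\Lambda_{f_{i,a}}(t\rho_i)\qquad(0\le t\le1).$$
As a power series in $t$, the product is dominated coefficientwise by $H(t)=\prod_{i,a}\Lambda_{f_{i,a}}(t|\rho_i|)$, whose coefficients are nonnegative. Let $\mathcal N$ be the event that $|r_j|\le1/4$ for all $j$. Then
$$\sum_{j>D}\|Z^{(j)}\|_2^2\le2^{-D}\,\mathbb E[H(2);\mathcal N]+\mathbb E[H(1);\mathcal N^c].\tag{10}$$

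On $\mathcal N$ we have $2|\rho_i|\le1/2$. Lemma 1(c), together with (8) and (9), gives $H(2)\le\exp(8\varepsilon\alpha\sum_jr_j^2)$. By (7), $\mathbb E[H(2);\mathcal N]\le3^n$.

For the second term of (10), use the convex nondecreasing function
$$\Psi(\rho)=2\varepsilon\alpha\rho^2+(\alpha-3)\max\Big\{0,\ \log\frac{\varepsilon}{\sqrt{1-\rho^2}}\Big\}.$$
For three actions of each agent, bound the maximum in Lemma 1(c) by $1/\delta$. For the other actions, drop $\delta$ from it. With (8) and (9), this gives
$$H(1)\le\delta^{-3n}\prod_je^{\Psi(|r_j|)}.$$
We apply the tail bound of (6) where $\sqrt{1-r^2}\ge\varepsilon$, and the density bound elsewhere:
$$\mathbb E\big[e^{\Psi(|r|)};|r|>\tfrac14\big]\le2e^{2\varepsilon\alpha-\alpha/8192}+C_0^\alpha e^{2\varepsilon\alpha}\varepsilon^{\alpha-3}\int_{-1}^1\frac{dr}{\sqrt{1-r^2}}=e^{-\Omega(\alpha)}.$$
With (7), this also gives $\mathbb Ee^{\Psi(|r|)}\le4$ for large $\alpha$. Hence
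$$\mathbb E[H(1);\mathcal N^c]\le\alpha^{9n}\,n\,4^{n-1}e^{-\Omega(\alpha)}\to0.$$
By (10), Lemma 2 applies with $C=3^n$. So whp $Z>\alpha^{-1/2}$.

*From the surface to an antichain.* Call $x$ *crowded* if $|v_1(y^{i,a}(x))-v_1(y^{i,b}(x))|\le2\delta$ for some $i$ and some $a\ne b$. Let $Z'$ be the contribution of crowded points to $Z$.

For fixed $x$, under the weight $\prod f_{i,a}$, the values $v_1(y^{i,a}(x))$ are independent. By Lemma 1(b), their densities are at most $\tau$. Hence $\mathbb EZ'\le4n\alpha^2\tau\delta=O(1/\alpha)$, and whp $Z'\le\alpha^{-1/2}<Z$.

In that case some $x$ has positive weight and is not crowded. Suppose that $y^{i,a}(x)\succsim y^{i,b}(x)$ with $a\ne b$. The function $v_1$ is nondecreasing and $v_2$ is nonincreasing, so Lemma 1(a) gives
$$0\le v_1(y^{i,a})-v_1(y^{i,b})\le v_2(y^{i,a})-v_2(y^{i,b})+2\delta\le2\delta .$$
Then $x$ would be crowded, a contradiction. The profile associated with $x$ is the required equilibrium. $\square$

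## 10 Proof of Lemma 3

Let $\mathcal B$ be the event in the statement. We show that $\mathcal B$ forces a certain integral to be much larger than its mean. Note that $g$ is $1$-Lipschitz. Fix a small $\kappa>0$ and put $B=\sqrt d+3$.

*Regularity.* Let $\mathcal R$ be the event that both of the following hold.

- (R1) For all $v\in\mathbb R^\alpha$, $\sum_a\|G_av\|^2\le B^2\alpha\|v\|^2$.
- (R2) For all $w_1,\dots,w_\alpha\in\operatorname{conv}W$, the matrix $M$ with rows $w_a^\top G_a$ satisfies $\det(M^\top M+\kappa^2\alpha I)\le\alpha!\,e^{3\kappa\alpha}$.

By (G1), condition (R1) fails with probability at most $e^{-2\alpha}$. For (R2), expand the determinant over sets $T$ of rows:
$$\det(M^\top M+\kappa^2\alpha I)=\sum_T(\kappa^2\alpha)^{\alpha-|T|}\det(M_TM_T^\top).$$
Each term is convex in each row, so it suffices to consider $w_a\in W$. For each of these $|W|^\alpha$ choices, $M$ is standard Gaussian, and the determinant has mean
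$$\sum_j\binom\alpha j(\kappa^2\alpha)^j\frac{\alpha!}{j!}\le\alpha!\sum_j\frac{(\kappa\alpha)^{2j}}{(j!)^2}\le\alpha!\,e^{2\kappa\alpha}.$$
The gradient of the log-determinant has singular values $2\sigma/(\sigma^2+\kappa^2\alpha)\le1/(\kappa\sqrt\alpha)$, where $\sigma$ ranges over those of $M$. So the log-determinant is $(1/\kappa)$-Lipschitz. By Jensen's inequality and (G1), condition (R2) fails with probability at most $|W|^\alpha e^{-\kappa^4\alpha^2/2}$. Thus $\mathbb P(\mathcal R^c)\le4^{-\alpha}$ for large $\alpha$.

*A test function.* Choose $L$ such that $\mathbb E[(1+\|z\|)^2;\|z\|>L]\le\kappa$ for every centered Gaussian $z\in\mathbb R^d$ with covariance at most $(B/\kappa)^2I$. Choose $\eta\in(0,1)$ with $3\eta L+5\eta^2\le\kappa$. Let $\theta\in(0,1)$ be small, and put $r=2\theta/\kappa$.

Call $y$ *flat* if some $w\in\operatorname{conv}W$ satisfies
$$|g(y+z)-g(y)-\langle w,z\rangle|\le\eta\theta\quad\text{for all }\|z\|\le2L\theta .$$
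Flatness depends only on $y^\circ$. By Rademacher's theorem, almost every $y$ is flat for all small $\theta$. Define
$$F(y)=\begin{cases}1&\text{if $y$ is not flat and }|g(y)|\le(L+1)\theta,\\ \max\{e^{-g(y)^2/2\theta^2},\,\theta^2\}&\text{otherwise.}\end{cases}$$

Given $\xi^\circ$, the variable $g(\sigma\xi)$ is Gaussian with mean $g(\sigma\xi^\circ)$ and standard deviation $\sigma\omega$. Its unconditional density $h_\sigma(x)$ is therefore bounded and jointly continuous for $\sigma$ near $1$, with $\sqrt{2\pi}\,h_1(0)=c(g)$.

Let $\theta\to0$. Uniformly for $|\sigma-1|\le r$, the first case of the definition occurs at $y=\sigma\xi$ with probability $O(\theta)\,\mathbb P(\sigma\xi\text{ is not flat})=o(\theta)$. Consequently,
$$\mathbb EF(\sigma\xi)\le\theta\int e^{-x^2/2}h_\sigma(\theta x)\,dx+o(\theta)=\theta\,(c(g)+o(1)).\tag{11}$$

*The mean of the integral.* Let $U$ be the set of vectors within distance $r$ of $S^\alpha_+$, and let
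$$Y=\int_U\prod_aF(G_av)\,dv .$$
On $U$ we have $\|v\|\le1+r$, and the negative part of $v$ satisfies $\|v_-\|\le r$. Hence
$$\operatorname{vol}U\le\int_{\mathbb R^\alpha}\exp\Big(\frac\alpha2\big[(1+r)^2-\|v\|^2+r-\|v_-\|^2/r\big]\Big)dv\le\Big(\sqrt{\frac{2\pi}\alpha}\;e^{((1+r)^2+r)/2}\;\frac{1+\sqrt r}2\Big)^\alpha .$$
By (11), we can fix $\theta$, independently of $\alpha$, so small that
$$\mathbb EY\le\Big(\theta\sqrt{2\pi e/\alpha}\;\big(c(g)/2+\kappa\big)\Big)^\alpha.\tag{12}$$
Put $\delta=\eta\theta$, and choose $R$ with $2B^2R^{-2}\log(1/\theta)\le\kappa$.

*The integral on $\mathcal B\cap\mathcal R$.* Fix matrices in this event and a witness $q$, and write $y_a=G_aq$. If a flat point lies within distance $L\theta$ of $y_a$, let $w_a$ be a vector witnessing the flatness of that point. Otherwise take any $w_a\in W$. Let $M$ have rows $w_a^\top G_a$.

Draw an auxiliary centered Gaussian vector $v$ with covariance $\Sigma=(M^\top M+\kappa^2\alpha I)^{-1}$. Then $\mathbb E\|v\|^2\le\kappa^{-2}$. By (R1), each $z_a=G_av$ has covariance at most $(B/\kappa)^2I$. Consider the losses
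$$\ell_a=\max\big\{0,\ -\log F(y_a+\theta z_a)-\langle w_a,z_a\rangle^2/2\big\}.$$

By (R1), at most $B^2\alpha/R^2$ actions have $\|y_a\|>R$. Each of them has $\ell_a\le2\log(1/\theta)$, so their total loss is at most $\kappa\alpha$. For every other action, $|g(y_a)|\le\eta\theta$, and there are three cases.

- If $\|z_a\|>L$, then $\ell_a\le(1+\|z_a\|)^2/2$, because $g$ is $1$-Lipschitz.
- If $\|z_a\|\le L$ and no flat point lies within $L\theta$ of $y_a$, then $F(y_a+\theta z_a)=1$ and $\ell_a=0$.
- If $\|z_a\|\le L$ and there is such a flat point, then $|g(y_a+\theta z_a)-\theta\langle w_a,z_a\rangle|\le3\eta\theta$. So $\ell_a\le3\eta L+5\eta^2\le\kappa$.

Thus $\mathbb E\sum_a\ell_a\le3\kappa\alpha$. By Markov's inequality, the set $V$ of vectors $v$ with $\sum_a\ell_a\le12\kappa\alpha$ and $\|v\|\le2/\kappa$ has probability at least $1/2$.

We have $q+\theta V\subseteq U$, and $\sum_a\langle w_a,z_a\rangle^2=\|Mv\|^2\le v^\top\Sigma^{-1}v$. Therefore
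$$Y\ge\theta^\alpha e^{-12\kappa\alpha}\int_Ve^{-v^\top\Sigma^{-1}v/2}\,dv\ge\tfrac12\,\theta^\alpha e^{-12\kappa\alpha}(2\pi)^{\alpha/2}\sqrt{\det\Sigma}.$$
By (R2) and Stirling's formula, $Y\ge(\theta\sqrt{2\pi e/\alpha}\;e^{-14\kappa})^\alpha$ for large $\alpha$. Markov's inequality and (12) now give
$$\mathbb P(\mathcal B\cap\mathcal R)\le\big(e^{14\kappa}(c(g)/2+\kappa)\big)^\alpha .$$
This is at most $(c(g)/2+\varepsilon)^\alpha$ if $\kappa$ was chosen small enough. $\square$

## 11 Proof of Theorem 2

Call $g:\mathbb R^d\to\mathbb R$ *topical* if it is nondecreasing and satisfies $g(y+t\mathbf 1)=g(y)+t$. Such a function is $1$-Lipschitz for $\|\cdot\|_\infty$, and its gradient is almost everywhere a probability vector. It is therefore admissible, with $W$ the standard basis and $\omega=1/\sqrt d$. Hence $c(g)\le\sqrt d$. Equality holds only if $g$ vanishes on $\mathbf 1^\perp$, that is, only if $g$ is the average of the coordinates.

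For a finite nonempty set $P\subset\mathbb R^d$, the function
$$g_P(y)=\max_{y'\in P}\min_k\,(y_k-y'_k)\tag{13}$$
is topical. If $P$ is an antichain, then $g_P$ vanishes on $P$.

Let $\mathcal A$ be the event that $P=\{G_aq\}_a$ is an antichain for some $q\in S^\alpha_+$. By Section 2, the probability in the theorem is at most $\mathbb P(\mathcal A)^2$.

Suppose that $\mathcal A$ and (R1) hold. Some point of $P$ has norm at most $B$, so $g_P$ belongs to the set $\mathcal G$ of topical functions with $|g(0)|\le B$. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact for locally uniform convergence.

For each $g\in\mathcal G$, apply Lemma 3 with some $\varepsilon_g>0$, obtaining $\delta_g$ and $R_g$. The open sets
$$\Big\{g'\in\mathcal G:\ \sup_{\|y\|\le R_g}|g'(y)-g(y)|<\delta_g\Big\}$$
cover $\mathcal G$. Take a finite subcover, with set of centers $\mathcal G_0$; it does not depend on $\alpha$. If $g_P$ lies in the set with center $g$, then the event of Lemma 3 occurs for $g$. So
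$$\mathbb P(\mathcal A)\le e^{-2\alpha}+\sum_{g\in\mathcal G_0}\Big(\big(c(g)/2+\varepsilon_g\big)^\alpha+4^{-\alpha}\Big).$$
Taking all $\varepsilon_g$ equal and arbitrarily small gives $\mathbb P(\mathcal A)\le(\sqrt d/2)^\alpha e^{o(\alpha)}$. This proves the claim for $d\le3$.

Let $d=4$. If $g$ is not the average, then $c(g)<2$, and we choose $\varepsilon_g$ with $c(g)/2+\varepsilon_g<1$. If $g$ is the average, then $2g$ is admissible with $W=\{\mathbf 1/2\}$ and $c(2g)=1$. In this case we apply Lemma 3 to $2g$ with $\varepsilon=1/4$, and halve the resulting $\delta$. Every center then contributes an exponentially small probability. $\square$

## 12 Proof of Theorem 3

A completely mixed strategy of agent 1 yields a point in the relative interior of $\operatorname{conv}\{G_aq\}_a$. This point is efficient if and only if the span of the differences $G_aq-G_bq$ contains no vector $y\succ0$. By Stiemke's theorem of the alternative, this holds if and only if some $w>0$ makes $\langle w,G_aq\rangle$ independent of $a$.

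Express this condition in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^\alpha$. It reads $\Gamma(w\otimes q)=0$, where $\Gamma$ is a standard Gaussian $(\alpha-1)\times d\alpha$ matrix.

Let $d\le\alpha/6$, and let $T=\{w\otimes q: w\in S^d_+,\,q\in S^\alpha_+\}$. The first inequality of (G2) gives $\mathrm{gw}(T)\le\sqrt{d/2}+\sqrt{\alpha/2}$. The second, with $T'$ the unit sphere, gives
$$\mathbb E\min_{t\in T}\|\Gamma t\|\ge\big(1-2^{-1/2}-12^{-1/2}-o(1)\big)\sqrt\alpha .$$
The constant is positive, and the minimum is $1$-Lipschitz in $\Gamma$. By (G1), whp the minimum is positive, so no completely mixed Shapley equilibrium exists.

Let $d\ge3\alpha$, and let $q$ be uniform. The condition asks for a positive linear dependence among $d$ independent isotropic Gaussian vectors of $\mathbb R^{\alpha-1}$. One exists unless these vectors lie in a closed half-space through the origin. By Wendel's theorem [19], that event has probability $2^{1-d}\sum_{j\le\alpha-2}\binom{d-1}j$, which tends to zero. The same argument applies to agent 2. $\square$

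## 13 Proof of Theorem 4

*Few objectives.* Consider the agent with $\alpha_1=\lceil\lambda\alpha\rceil$ actions. Put $\zeta=(\lambda-1)/(4\lambda)$ and $R=3\sqrt{d/\zeta}$. By (G1), whp $\sum_a\|G_av\|^2\le9\alpha_1d\|v\|^2$ for all $v\in\mathbb R^\alpha$. Then, for every $v$, at most $\zeta\alpha_1$ actions have $\|G_av\|>R\|v\|$.

Let $\theta=(2d)^{-C}$, where $C$ is large in terms of $\lambda$. Fix a $\theta$-net of the unit sphere of $\mathbb R^\alpha$ with at most $(3/\theta)^\alpha$ points. Suppose that a unit vector $q$ makes $\{G_aq\}_a$ an antichain, and let $q'$ be a net point within distance $\theta$ of $q$. There is a set $I$ of at least $(1-2\zeta)\alpha_1\ge(1+\lambda)\alpha/2$ actions such that
$$\|G_aq\|\le R,\qquad\|G_a(q-q')\|\le R\theta\qquad(a\in I).$$
Round the points $G_aq$, for $a\in I$, toward zero to the grid $\theta\mathbb Z^d$. Call the resulting set $P$. The function $g_P$ of (13) satisfies $|g_P(G_aq)|\le\theta$, and hence $|g_P(G_aq')|\le2R\theta$, for all $a\in I$.

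There are at most $2^{(3R/\theta)^d}$ possible sets $P$. For fixed $P$ and $q'$, the variables $g_P(G_aq')$ are independent, with densities at most $\sqrt{d/2\pi}$. A union bound over $P$, $q'$ and $I$ gives probability at most
$$2^{(3R/\theta)^d}\,(3/\theta)^\alpha\,2^{\alpha_1}\,\big(2R\theta\sqrt d\big)^{(1+\lambda)\alpha/2}\le2^{(2d)^{2Cd}-\alpha}.$$
The inequality holds for large $C$, since $(1+\lambda)/2>1$. If $d\le c_\lambda\log\alpha/\log\log\alpha$ with $c_\lambda$ small, then $(2d)^{2Cd}\le\sqrt\alpha$, and the bound tends to zero.

*Many objectives.* Consider either agent. She has $k$ actions and her adversary has $k'$, with $\alpha\le k,k'\le2\lambda\alpha$. Let $M$ be the standard Gaussian $k\times k'$ matrix with rows $\mathbf 1^\top G_a/\sqrt d$, and let $e=\mathbf 1/\sqrt{k'}$. We claim that for a constant $L=L(\lambda)$, whp some $x\ge0$ satisfies $\|M(e+x)\|_\infty\le L$.

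If there is no such $x$, a unit vector $y$ strictly separates the polyhedron $Me+M\mathbb R_+^{k'}$ from the cube $[-L,L]^k$. Then $M^\top y\ge0$ and $L\|y\|_1<\langle y,Me\rangle$. Since whp $\|Me\|\le2\sqrt k$, the vector $y$ belongs to
$$T=\{y:\ \|y\|=1,\ \|y\|_1\le2\sqrt k/L\}.$$
For $y\in T$, we have $\langle\xi,y\rangle\le\sqrt L\,\|y\|_1+\|(|\xi|-\sqrt L)_+\|$, where the last operations are coordinatewise. Hence $\mathrm{gw}(T)\le\sqrt\alpha/4$ for large $L$, whereas $\mathrm{gw}(S^{k'}_+)\ge\sqrt\alpha/2$ for large $\alpha$. By (G2) and (G1) applied to $-M^\top$, whp every $y\in T$ has $\langle z,M^\top y\rangle<0$ for some $z\in S^{k'}_+$. This contradicts $M^\top y\ge0$, and proves the claim.

Take the solution $x$ of least norm, and put $q=(e+x)/\|e+x\|$. Then $q>0$ and $\|Mq\|_\infty\le L$, and $q$ depends only on $M$. Given $M$, the projections $(G_aq)^\circ$ are therefore independent standard Gaussian vectors of $\mathbf 1^\perp$.

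For $a\ne b$, the coordinate sum of $\Delta=G_aq-G_bq$ is determined by $M$ and is at most $2L\sqrt d$. So $\Delta\succsim0$ confines $\Delta^\circ$, whose density is at most one, to a simplex of volume at most
$$\sqrt d\,\frac{(2L\sqrt d)^{d-1}}{(d-1)!}=d^{-(1/2-o(1))d}.$$
For $d\ge5\log\alpha/\log\log\alpha$, this is at most $\alpha^{-5/2+o(1)}$. A union bound over the $O(\alpha^2)$ pairs shows that whp $\{G_aq\}_a$ is an antichain. This holds for both agents, which gives a completely mixed revised equilibrium. $\square$
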